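\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The M\'ezard--Parisi equation for matchings\\ in quantile form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Salez's theorem that, in pseudo-dimension $d>1$, the cavity equation of the random assignment problem has exactly one solution, and that W\"astlund's truncated solutions converge to it, together with their cost integrals. In terms of the quantile function, the equation prescribes the marginals of a symmetric kernel. This symmetry yields, in a few lines each, uniqueness and the one estimate needed for convergence. The proof also covers $d=1$, and it covers $0<d<1$ if solutions are required to be non-increasing.
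\end{abstract}

\section{Introduction}

In the \emph{random assignment problem}, the edges of the complete bipartite graph $K_{n,n}$ carry independent copies of a non-negative cost $X$, and one studies the least total cost $M_n$ of a perfect matching. The model has \emph{pseudo-dimension} $d>0$ if $\mathbb{P}(X\le x)\sim x^d$ as $x\downarrow0$. The replica computation of M\'ezard and Parisi \cite{MP} predicts that $M_n/n^{1-1/d}$ tends to the constant
\begin{equation}\label{constant}
-d\int_\R f(x)\ln f(x)\dd x,
\end{equation}
with $f\colon\R\to[0,1]$ determined by the \emph{cavity equation}
\begin{equation}\label{cavity}
f(x)=\exp\left(-\int_{-x}^{\infty}d\,(x+y)^{d-1}f(y)\dd y\right).
\end{equation}
For $d=1$ the solution is $1/(1+e^x)$, the constant is $\pi^2/6$, and the prediction is a theorem of Aldous \cite{Al}. Uniqueness for other values of $d$ was posed as a problem by Aldous and Bandyopadhyay \cite[Open Problem 63]{AB}. For $d\ge1$ and $0<\lambda<\infty$, W\"astlund \cite{Wa} showed that the \emph{truncated equation}
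\begin{equation}\label{truncated}
f_\lambda(x)=\exp\left(-\int_{-x}^{\lambda}d\,(x+y)^{d-1}f_\lambda(y)\dd y\right)
\end{equation}
has a single solution $f_\lambda\colon[-\lambda,\lambda]\to[0,1]$, and that $M_n/n^{1-1/d}$ converges in probability to
\begin{equation}\label{constant2}
\lim_{\lambda\to\infty}\ -d\int_{-\lambda}^{\lambda}f_\lambda(x)\ln f_\lambda(x)\dd x.
\end{equation}
Salez \cite{Sa} then removed the truncation, by proving the case $d>1$ of the theorem below. Our aim is to give a simpler proof.

\begin{theorem}\label{main}
Let $d\ge1$. Equation \eqref{cavity} has exactly one solution $f\colon\R\to[0,1]$, and for each $0<\lambda<\infty$, equation \eqref{truncated} has exactly one solution $f_\lambda\colon[-\lambda,\lambda]\to[0,1]$. As $\lambda\to\infty$, we have $f_\lambda\to f$ pointwise and
\[
\int_{-\lambda}^{\lambda}f_\lambda(x)\ln f_\lambda(x)\dd x\ \longrightarrow\ \int_\R f(x)\ln f(x)\dd x .
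\]
In particular, the constants \eqref{constant} and \eqref{constant2} are equal. The same statements hold for $0<d<1$ if only non-increasing solutions are considered.
\end{theorem}

The idea is to take the quantile function $Q=f^{-1}$ as the unknown. Equation \eqref{cavity} then reads
\begin{equation}\label{idea}
\int_0^1\bigl(Q(u)+Q(v)\bigr)_+^d\dd v=\ln\frac1u,\qquad 0<u<1,
\end{equation}
where $t_+=\max(t,0)$. The right-hand side no longer involves the unknown, while the integrand is symmetric in $(u,v)$ and monotone in $Q(u)+Q(v)$. Two solutions can therefore be compared by subtracting their equations and integrating against one bounded function.

\paragraph{Remark 1.}
Uniqueness for \eqref{cavity} is proved in \cite{Sa} by sliding. Estimates on both tails and an asymptotic analysis at $+\infty$ trap one solution between two translates of another, and a second argument shows that the smallest admissible translation is zero. Uniqueness for \eqref{truncated} is proved separately, by showing that the iterates converge (a fact that we neither use nor reprove). Proposition \ref{unique} replaces all of these steps and requires no tail estimate. Our passage to the limit follows Salez's scheme: bound $f_\lambda(0)$ from below, deduce a tail bound, then use Helly's theorem and dominated convergence. One bound now does the work of four. The case $0<d<1$ was raised in \cite[Remark 1]{Sa}, after Larsson \cite{La} had treated the truncated problem in that range.

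\paragraph{Remark 2.}
Exchanging the two ends of an edge is a known device, and Salez already uses it for the truncated equation \cite[Section 2]{Sa}. Kang and Liu \cite[Section 5]{KL} combine it with inverse distribution functions to study matchings on Galton--Watson trees. Both arguments compare two functions that are known to be ordered. Shkrob \cite[Section 4.4]{Sh} proves uniqueness for the positive-temperature analogue of \eqref{cavity}, for all $d>0$, by constructing an invariant coupling of two solutions and exchanging the ends of an edge. Our argument is close to his in spirit, but the quantile coupling needs no construction. Finally, \eqref{idea} has the form of the equation for the potentials in optimal transport with a power regularization (see \cite{LM}, and \cite{Nu} for the symmetric quadratic case). Testing against an increasing function of the difference of two solutions is a standard method for monotone equations.

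\medskip
Section 2 constructs $f_\lambda$; it is included only to keep the proof independent of \cite{Wa}. Section 3 derives the quantile form and proves uniqueness, with or without truncation. Section 4 lets $\lambda\to\infty$. Besides basic integration theory, we use two classical facts. \emph{Helly's theorem} says that any sequence of non-increasing $[0,1]$-valued functions on an interval has a pointwise convergent subsequence. \emph{Schauder's theorem} says that a continuous self-map of a non-empty compact convex subset of a Banach space has a fixed point. Throughout, solutions are measurable, they are assumed non-increasing when $d<1$, and
\[
k(t):=d\,t^{d-1}\ \text{ for } t>0,\qquad k(t):=0\ \text{ for } t\le0,
\]
so that $\int_{-\infty}^t k(s)\dd s=t_+^d$.

\section{Existence of truncated solutions $(\lambda<\infty)$}

\begin{proposition}\label{exist}
For $0<\lambda<\infty$, equation \eqref{truncated} has a non-increasing solution.
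\end{proposition}

\begin{proof}
The non-increasing functions $g\colon[-\lambda,\lambda]\to[0,1]$ form a convex subset of $L^1([-\lambda,\lambda])$, which is compact by Helly's theorem. The right-hand side of \eqref{truncated} is the map
\[
(Tg)(x)=\exp\left(-\int_0^{x+\lambda}k(t)\,g(t-x)\dd t\right).
\]
This map preserves the set, and $\|Tg-T\tilde g\|_1\le(2\lambda)^d\|g-\tilde g\|_1$ because $s\mapsto e^{-s}$ is $1$-Lipschitz on $[0,\infty)$. By Schauder's theorem, some $g$ satisfies $Tg=g$ almost everywhere. Then $f_\lambda:=Tg$ satisfies $Tf_\lambda=f_\lambda$ everywhere.
\end{proof}

\section{The quantile form and uniqueness $(\lambda\le\infty)$}

Extend each solution of \eqref{truncated} by $1$ to the left of $-\lambda$ and by $0$ to the right of $\lambda$. Then \eqref{truncated} and \eqref{cavity} become the cases $\lambda<\infty$ and $\lambda=\infty$ of a single equation on $\R$:
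\begin{equation}\label{both}
f(x)=\mathbf{1}_{\{x\le\lambda\}}\,e^{-Kf(x)},\qquad\text{where}\quad Kf(x):=\int_\R k(x+y)f(y)\dd y .
\end{equation}

\begin{lemma}[Quantile form]\label{quantile}
Let $0<\lambda\le\infty$ and let $f\colon\R\to[0,1]$ solve \eqref{both}. For each $u\in(0,1)$ there is a real number $Q_f(u)\le\lambda$ such that
\begin{equation}\label{inverse}
f(x)\ge u\iff x\le Q_f(u).
\end{equation}
The symmetric kernel $W_f(u,v):=\bigl(Q_f(u)+Q_f(v)\bigr)_+^d$ satisfies
\begin{equation}\label{marginal}
\int_0^1W_f(u,v)\dd v\le\ln\frac1u,\qquad\text{with equality if }Q_f(u)<\lambda.
\end{equation}
\end{lemma}

\begin{proof}
If $d\ge1$, then $k$ is non-decreasing, so $f$ is non-increasing. (This is our only use of $d\ge1$.) The zero function is not a solution, so $Kf(a)<\infty$ for some $a$. As $k(x+y)\sim k(a+y)$ when $y\to+\infty$, the function $Kf$ is finite everywhere, which forces $f(+\infty)=0$. Since $f$ is monotone, dominated convergence in $Kf(x)=\int_0^\infty k(t)f(t-x)\dd t$ shows that $Kf$ is continuous and vanishes at $-\infty$. Hence
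\[
\{x\in\R: f(x)\ge u\}=\{x\le\lambda: Kf(x)\le\ln(1/u)\}
\]
is a half-line $(-\infty,Q_f(u)]$. At its endpoint we have $Kf(Q_f(u))\le\ln(1/u)$, with equality if $Q_f(u)<\lambda$. This is exactly \eqref{marginal}: indeed, \eqref{inverse} gives $f(y)=\int_0^1\mathbf{1}_{\{y\le Q_f(v)\}}\dd v$, so that
\[
Kf(x)=\int_0^1\int_{-\infty}^{Q_f(v)}k(x+y)\dd y\dd v=\int_0^1\bigl(x+Q_f(v)\bigr)_+^d\dd v.\qedhere
\]
\end{proof}

\begin{proposition}[Uniqueness]\label{unique}
For $0<\lambda\le\infty$, equation \eqref{both} has at most one solution.
\end{proposition}

\begin{proof}
Given two solutions $f$ and $g$, set
\[
D:=W_f-W_g,\qquad \varphi:=\arctan(Q_f-Q_g).
\]
The function $\varphi$ is bounded, and $D$ is integrable on $(0,1)^2$ by \eqref{marginal}. If $\varphi(u)>0$, then $Q_g(u)<\lambda$, so \eqref{marginal} gives $\int_0^1D(u,v)\dd v\le0$. Likewise, this integral is non-negative if $\varphi(u)<0$. By the symmetry of $D$,
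\[
\iint\bigl(\varphi(u)+\varphi(v)\bigr)D(u,v)\dd u\dd v
=2\int_0^1\varphi(u)\int_0^1D(u,v)\dd v\dd u\ \le\ 0 .
\]
But the integrand on the left is strictly positive wherever $D\ne0$. Indeed, $D(u,v)>0$ implies $(Q_f-Q_g)(u)>-(Q_f-Q_g)(v)$, hence $\varphi(u)>-\varphi(v)$, and $D(u,v)<0$ implies the reverse inequalities. Therefore $D=0$ almost everywhere.

If we had $g(x)<f(x)$ for some $x>0$, then \eqref{inverse} would give $W_g<(2x)^d\le W_f$ on the whole square $(g(x),f(x))^2$, which is impossible. Exchanging $f$ and $g$, we obtain $f=g$ on $(0,\infty)$. For $x\le0$, the value $Kf(x)$ depends only on the restriction of $f$ to $(0,\infty)$, so $f(x)=g(x)$ as well.
\end{proof}

\section{Removing the truncation $(\lambda\to\infty)$}

The symmetry of $W_f$ also provides the majorant needed to pass to the limit.

\begin{proposition}[Tail bound]\label{tail}
For $0<\lambda\le\infty$, any solution $f$ of \eqref{both} satisfies $f(x)\le h(x):=\exp(-x_+^d/6)$ for all $x\in\R$.
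\end{proposition}

\begin{proof}
Put $p:=f(0)$. By \eqref{inverse}, $Q_f$ is negative on $(p,1)$. Hence $W_f$ vanishes on $(p,1)^2$, and \eqref{marginal} is an equality for $u>p$. Using \eqref{marginal} in each variable in turn, we get
\[
\int_p^1\ln\frac1u\dd u=\int_p^1\int_0^pW_f(u,v)\dd v\dd u\le\int_0^p\ln\frac1v\dd v .
\]
The first and last integrals add up to $1$, so the last is at least $1/2$. Since $\int_0^{1/6}\ln(1/v)\dd v=(1+\ln6)/6<1/2$, we have $p>1/6$. For $x\ge0$, it follows that $Kf(x)\ge p\int_{-x}^0k(x+y)\dd y\ge x^d/6$. For $x<0$ the claim is just $f(x)\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Propositions \ref{exist} and \ref{unique} give the existence and uniqueness of $f_\lambda$. By Helly's theorem, every sequence $\lambda_n\to\infty$ has a subsequence along which $f_{\lambda_n}$ converges pointwise to a non-increasing function $f$. Since $f_{\lambda_n}\le h$ and $Kh$ is finite, dominated convergence in \eqref{both} gives $f=e^{-Kf}$. So \eqref{cavity} has a solution. By Proposition \ref{unique} it has no other. All subsequential limits therefore agree, and $f_\lambda\to f$ pointwise.

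Now write $f_\infty:=f$. For every $0<\lambda\le\infty$, equation \eqref{both} gives
\[
-\int_{-\lambda}^{\lambda}f_\lambda(x)\ln f_\lambda(x)\dd x=\iint_{\R^2}k(x+y)f_\lambda(x)f_\lambda(y)\dd x\dd y .
\]
The integrand on the right is at most $k(x+y)\,h(\max(x,y))$, whose integral over $\R^2$ is
\[
2\int_0^\infty h(x)\int_{-x}^{x}k(x+y)\dd y\dd x=2\int_0^\infty(2x)^de^{-x^d/6}\dd x<\infty .
\]
Dominated convergence then yields the convergence of the integrals.
\end{proof}

\end{document}
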